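# The Least Measurement Cost per Subject for Nonparametric Causal Identification Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study need not record the same variables on every subject. Given a causal directed acyclic graph (dag) and a cost for each variable, we ask for the least budget per subject with which the effect of one variable on another can be identified. Identification is nonparametric: it must hold over all strictly positive models with finite state spaces of any size. If back-door adjustment is the only method allowed, the answer is given by a minimum-cost d-separator and can be found in polynomial time. We prove that without this restriction the answer cannot be computed. When some variables are free, it is undecidable whether three unit-cost measurements per subject suffice. When every variable is measurable and has cost one, the problem asks for the least $k$ such that the $k$-variable marginals determine the effect. No algorithm, whatever its running time, approximates this $k$ within a constant factor smaller than $4/3$.

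## 1 Introduction

Removing confounding bias requires measurements, and the planner of a study wants to pay for as few as possible. Tian, Paz and Pearl [Tian et al 98] solved this problem for back-door adjustment [Pearl 95] by reducing the search for a cheapest d-separator to a network flow problem (see also [Acid and de Campos 96]). Their method has been extended to ancestral graphs [van der Zander et al 19] and to statistically efficient adjustment [Smucler and Rotnitzky 22]. A planner, however, is free to use other formulas. A planner may also record different variables on different subjects, as in a split questionnaire [Raghunathan and Grizzle 95].

The saving can be arbitrarily large. Let $X$ have parents $Z_1,\dots,Z_n$ and children $M_1,\dots,M_n$, with arrows $Z_i\to M_i$, and let the $M_i$ be the leaves of a binary tree directed toward $Y$. Every back-door set contains all the $Z_i$. Yet every node other than $X$ has at most two parents, so three variables per subject determine every table needed to compute the effect of $X$ on $Y$.

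Several related problems have been studied. If one set is recorded on all subjects, a cheapest set can be found by applying a complete identification algorithm to each candidate [Tian and Pearl 02, Shpitser and Pearl 06, Huang and Valtorta 06]. Choosing the cheapest experiments is NP-hard, but can also be done by a finite search [Akbari et al 22]. For a given list of marginals there are sound identification procedures [Lee and Bareinboim 20, Tikka et al 21], although the do-calculus is not complete for general identification problems [Kivva et al 26]. The nearest undecidability theorem concerns implication between conditional independence statements [Li 23]. None of these results tells us whether the least budget per subject can be found.

We show that it cannot be found, or even closely approximated. The main difficulty is that a reduction does not get to choose the available marginals. The planner may use *every* set that fits the budget, so the dag itself must make the unwanted sets useless. For a constant gap we also need a constant budget, however large the problem being encoded.

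Section 2 turns an undecidable problem of Slofstra into a comparison between two cyclic products of matrices. Section 3 encodes this comparison in a dag and proves that the sufficiency of a budget of three is undecidable. Section 4 treats dags in which every variable has cost one and rules out approximation within any constant factor below $4/3$. Throughout, models are strictly positive and their state spaces are finite but not fixed in advance.

## 2 Comparing Two Rings of Matrices

**Problem 1 (operator solution)** *Given a finite system $\mathcal E$ of equations of the form $v_1v_2\cdots v_s=\pm1$, each in $s\ge1$ distinct variables, decide whether the variables can be assigned self-adjoint complex matrices of some common finite size $d\geq 1$ such that*

- *each matrix squares to $I$;*
- *variables that share an equation commute;*
- *each equation holds, with $\pm I$ on the right.*

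Such an assignment is called an *operator solution*.

**Theorem 1 ([Slofstra 19])** *Problem 1 is undecidable.*

Slofstra states this for perfect finite-dimensional strategies in linear system games. Such a strategy exists exactly when an operator solution does [Cleve and Mittal 14].

We first rewrite $\mathcal E$ as a list of *rules* of the form $\alpha\beta=\gamma$. The symbols in the rules are the variables, two special symbols $\mathbf 1$ and $J$, and some auxiliary symbols.

- The first rule is $\mathbf 1\mathbf 1=\mathbf 1$. We add $JJ=\mathbf 1$, and $vv=\mathbf 1$ for every variable $v$.
- Whenever $\alpha,\beta$ are variables sharing an equation, or $\alpha=J$ and $\beta$ is a variable, we take a new symbol $\gamma$ and add $\alpha\beta=\gamma$ and $\beta\alpha=\gamma$.
- For each equation $v_1\cdots v_s=\pm1$ we add $\gamma_{k-1}v_k=\gamma_k$ for $k=1,\dots,s$. Here $\gamma_0=\mathbf 1$, the symbols $\gamma_1,\dots,\gamma_{s-1}$ are new, and $\gamma_s$ is $\mathbf 1$ for the sign $+$ and $J$ for the sign $-$.

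**Lemma 1**

*(a) If $\mathcal E$ has an operator solution, then the rules are satisfied by real matrices that all square to $I$, with $\mathbf 1=I$ and $J=-I$.*

*(b) If the rules are satisfied by invertible real matrices with $J\ne I$, then $\mathcal E$ has an operator solution.*

**Proof:** (a) Put $\mathbf 1=I$ and $J=-I$, and define each auxiliary symbol by its rule. Each auxiliary symbol is then a product of commuting matrices that square to $I$, so it also squares to $I$. Regard $\mathbb C^d$ as $\mathbb R^{2d}$.

(b) The first rule gives $\mathbf 1=I$. In a finitely generated group of matrices over a field, every element other than the identity has a nontrivial image in some finite quotient [Malcev 40]. Choose such a quotient for $J$ and take its regular representation.

The variables and $J$ become permutation matrices that square to $I$, so they are symmetric. Since $J\neq I$, its $(-1)$-eigenspace is nonzero. The variables commute with $J$ and therefore preserve this space. Their restrictions to it form an operator solution. Q.E.D.

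Next we lay the rules out on a ring.

**Definition 1 (sites and arcs)** *Let $m$ be four times the number of rules, and let $p=3m$. The* sites *are the positions $0,4,\dots,m-4$, one for each rule, in order. If site $i$ has the rule $\alpha\beta=\gamma$, label the positions $i,i+1,i+2,i+3$ by $\alpha,\mathbf 1,\beta,\gamma$. Label position $m$ by $J$. An* arc *is a pair $(i,j)$ such that either*

- *$0\le i<p$ and $j=i+2m$, or*
- *$0\le i<j\le m$, and $i$ and $j$ have the same label.*

Position $0$ has label $\mathbf 1$, so an arc of the second kind has length $j-i<m$.

**Definition 2 (matched sequences)** *Let $(A_i)$ and $(B_i)$, $i\in\mathbb Z$, be sequences of real matrices of period $p$, where $A_i$ and $B_i$ both have size $d_i\times d_{i+1}$. Write $A_{i,j}=A_iA_{i+1}\cdots A_{j-1}$, and define $B_{i,j}$ likewise. The sequences are* matched *if*

$$A_{i,j}=B_{i,j}\quad\text{for every arc }(i,j),\tag{1}$$

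$$A_i\,C\,A_{i+2}=B_i\,C\,B_{i+2}\quad\text{for every site } i \text{ and } C\in\{A_{i+1},B_{i+1}\}.\tag{2}$$

**Theorem 2** *There are matched sequences with $\operatorname{tr}A_{0,p}\ne\operatorname{tr}B_{0,p}$ if and only if $\mathcal E$ has an operator solution. In that case all their matrices can be taken square and of one size.*

**Proof:** Suppose that $\mathcal E$ has an operator solution, and take the matrices of Lemma 1(a). For $0\le i<m$ let $g_i$ be the matrix of the label of $i$. Extend this to all integers by $g_{i+m}=-g_i$. Then $g_m=-I$, in agreement with the label of $m$. Put

$$A_i=I,\qquad B_i=g_ig_{i+1}.$$

These sequences have period $m$, and hence period $p$. Since $g_i^2=I$, we have $B_{i,j}=g_ig_j$. This gives (1), and it also gives $B_{0,p}=-I$, so the traces differ.

At a site $i$ with rule $\alpha\beta=\gamma$ we have $B_i=\alpha$, $B_{i+1}=\beta$ and $B_{i+2}=\beta\gamma$. Therefore

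$$B_iB_{i+2}=\gamma^2=I,\qquad B_iB_{i+1}B_{i+2}=\alpha\gamma=\beta=B_{i+1}.$$

These are the two cases of (2).

Conversely, take matched sequences with different traces, and let the matrices act on row vectors. We first make them invertible, using the standard Fitting decomposition. Three consecutive arcs of length $2m$ have total length $2p$, so for every $i$ we may define

$$M_i=A_{i,i+2p}=B_{i,i+2p}.$$

Fix $n\ge\max_i d_i$ and let $V_i$ be the image of $M_i^n$. Then $M_i$ is a bijection of $V_i$. By periodicity,

$$M_iA_i=A_iM_{i+1},\qquad M_iB_i=B_iM_{i+1}.$$

Thus both $A_i$ and $B_i$ map $V_i$ into $V_{i+1}$. Both are injective on $V_i$, since each is the first factor of a product equal to $M_i$. Going around the ring, we see that all the $V_i$ have the same dimension, so these maps are bijections.

The matrices $A_{0,p}$ and $B_{0,p}$ both square to $M_0$. They therefore induce nilpotent maps on $\mathbb R^{d_0}/V_0$, and restricting them to $V_0$ does not change their traces. In particular, $V_0\ne0$. From now on restrict all the maps to the spaces $V_i$. Equations (1) and (2) still hold.

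For $i\geq0$ define the invertible map $g_i=A_{0,i}B_{0,i}^{-1}$ of $V_0$, with $g_0=I$. By (1), $g_i=g_j$ for every arc $(i,j)$. Hence, for $0\le i\le m$, the map $g_i$ depends only on the label of $i$. This assigns an invertible map to every symbol, with $\mathbf 1=I$. Also,

$$B_i=A_{0,i}^{-1}\,g_i\,g_{i+1}^{-1}\,A_{0,i+1}.$$

Substituting this in (2), with $C=A_{i+1}$, gives

$$g_i\,g_{i+1}^{-1}\,g_{i+2}\,g_{i+3}^{-1}=I$$

at every site $i$. This is the rule $\alpha\beta=\gamma$ of that site.

Finally, $(m,3m)$ is an arc, so

$$J=g_m=g_p=A_{0,p}B_{0,p}^{-1}.$$

The traces differ, so $J\neq I$, and Lemma 1(b) applies. Q.E.D.

## 3 Finding a Minimum-cost Design

A *model* on a dag $D$ gives each node a finite state space and a strictly positive table of probabilities conditional on its parents. The joint distribution $P$ is the product of the tables. The *effect* $P_x(y)$ is obtained by deleting the table of $X$, fixing $X=x$, and summing over all other nodes except $Y$.

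**Definition 3 (designs)** *A* design *is a family of sets of nodes. It* identifies *the effect of $X$ on $Y$ if any two models that have the same state spaces for $X$ and $Y$, and the same marginal on every set in the family, have the same effect. Given node costs $c(v)\ge0$, the cost of a set is the sum of the costs of its nodes. The cost of a design is the largest cost of one of its sets.*

**Problem 2 (minimum-cost design)** *Given a dag $D$, two nodes $X$ and $Y$, and integer node costs, find the least cost $\kappa$ of a design that identifies the effect of $X$ on $Y$.*

Thus $\kappa\le k$ exactly when the family of all sets of cost at most $k$ identifies the effect.

**Remark:** Adaptive measurement does not change $\kappa$. Suppose that a protocol chooses each variable, possibly at random, after seeing earlier values, and spends at most $k$ on each subject. The probability of a subject's record is then a marginal probability on a set of cost at most $k$, multiplied by a factor that depends only on the protocol.

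We now construct a dag from $\mathcal E$. Indices are taken modulo $p$. The nodes of cost one will be

$$Z=\{H_0,\dots,H_{p-1},\ W_0,\dots,W_{p-1},\ K\}.$$

A *triple* is a three-element subset of $Z$. To each triple $S$ we attach a set of indices $L(S)$:

- $L(\{H_i,H_j,K\})=\{i,\dots,j-1\}$ for each arc $(i,j)$;
- $L(\{H_i,W_{i+1},H_{i+3}\})=\{i,i+2\}$ for each site $i$;
- $L(S)=\emptyset$ for every other triple.

This is well defined. Two distinct arcs with the same endpoints modulo $p$ would have lengths adding up to $3m$, whereas every arc has length $2m$ or less than $m$. The node $K$ serves only to use up the budget.

**Algorithm 1 (the dag of a system)**

1. *Create the nodes $Z$, with arrows $H_i\to W_i\leftarrow H_{i+1}$. Create $X$ and $Y$.*
2. *For each index $\ell$, create three roots $U_\ell,U'_\ell,U''_\ell$ and the following nodes:*
   - *$G_\ell$, whose parents are $U_\ell$, $U'_\ell$ and all of $Z$;*
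   - *$N_\ell$, whose parents are $U'_\ell$ and $U''_\ell$;*
   - *$R_\ell$, whose parents are $W_\ell$, $U_\ell$, $N_\ell$ and $X$.*

   *Add the arrows $U''_\ell\to X$ and $R_\ell\to Y$.*
3. *For each index $\ell$ and each triple $S$ with $\ell\notin L(S)$, list $Z\setminus S$ as $z_1,\dots,z_q$. Create a chain of new nodes*
   $$G_\ell\to T_1\to\cdots\to T_q\to X$$
   *and add the arrows $z_k\to T_k$. Call this chain the* lock $(\ell,S)$.
4. *Give cost $1$ to the nodes of $Z$ and cost $4$ to the roots $U_\ell,U'_\ell,U''_\ell$. Give cost $0$ to the set $O$ of all remaining nodes.*

**Analysis:** The graph is acyclic, since its nodes can be ordered by type as roots, $W,G,T,N,X,R,Y$. There are $O(p^4)$ locks, each with $q=2p-2$ new nodes. The construction takes polynomial time.

Each lock is an elaboration of the "napkin" graph [Pearl and Mackenzie 18]. The node $G_\ell$ lies on a path that confounds $X$ with $R_\ell$. We can remove $G_\ell$ once every chain from it to $X$ is broken, and the chain $(\ell,S)$ is broken by measuring any node of $Z$ outside $S$. The next lemma makes this precise, using the summation and division steps of [Tian and Pearl 02].

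For fixed values $r_\ell,n_\ell,x$, write

$$\lambda_\ell(w)=\sum_{u_\ell}P(u_\ell)\,P(r_\ell\mid W_\ell=w,u_\ell,n_\ell,x).$$

When the table of $X$ is deleted, the chains and the nodes $G_\ell$ sum out. Hence

$$P_x(y)=\sum_{r,n}P(y\mid r)\Big[\prod_\ell P(n_\ell)\Big]\sum_zP(z)\prod_\ell\lambda_\ell(w_\ell).\tag{3}$$

**Lemma 2** *Let $S$ be a triple and let $S\subseteq S'\subseteq Z$. The marginal on $O\cup S'$ determines*

$$\Lambda=\sum_{Z\setminus S'}P(z)\prod_{\ell\in L(S)}\lambda_\ell(w_\ell).$$

**Proof:** Write $L=L(S)$. Every lock $(\ell,S^*)$ with $\ell\in L$ has $S^*\ne S$. One of its nodes $T_k$ therefore has its parent $z_k$ in $S$. Choose one such node in each of these locks and call it the *break*. A break and both of its parents lie in $O\cup S'$, so its table can be read from the marginal.

Write the marginal as a sum of products of tables, and perform three steps.

1. Sum over $Y$, and then over $R_j$ and $N_j$ for all $j\notin L$.
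2. Divide by the tables of the breaks.
3. For each $\ell\in L$, sum over the chain nodes that precede its breaks, from last to first, and then over $G_\ell$.

At the moment when a node is summed over, it occurs only in its own table. That table therefore disappears.

After these steps, the roots $U'_\ell$ with $\ell\in L$, and all the roots $U''_j$, occur only in their own tables and in those of $X$ and the $N_\ell$. These tables contain no other unrecorded node. The result is thus a product $\Phi\Psi$, where

$$\Phi=\sum_{u'_L,\,u''}P(u'_L)\,P(u'')\,P(x\mid t,u'')\prod_{\ell\in L}P(n_\ell\mid u'_\ell,u''_\ell),$$

$$\Psi=\sum_{Z\setminus S'}P(z)\,\Gamma\prod_{\ell\in L}\lambda_\ell(w_\ell).$$

Here $t$ lists the last nodes of all chains. The factor $\Gamma$ is the product of the probabilities $P(G_j\mid z)$ for $j\notin L$ and the tables of the remaining chain nodes other than the breaks.

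The sum $\Psi_0=\sum_{r_L}\Psi$ does not depend on $n_L$ or $x$, and $\sum_{n_L,x}\Phi=1$. From $\Phi\Psi$ we therefore obtain first $\Phi\Psi_0$ and then $\Psi_0$ by summation. Positivity allows us to recover $\Phi$, and then $\Psi$, by division.

Finally, sum $\Psi$ over the nodes whose probabilities make up $\Gamma$, in reverse topological order. This removes $\Gamma$ and leaves $\Lambda$. Q.E.D.

**Lemma 3** *The dag of Algorithm 1 always has $\kappa\le4$. If $\mathcal E$ has no operator solution, then $\kappa\le3$.*

**Proof:** Each node of $Z$ has at most two parents, and they lie in $Z$. Marginals of cost at most $3$ therefore determine $P(z)$. They also determine $P(y\mid r)$ and $P(n_\ell)$. Only the innermost sum of (3) remains.

Every $\ell$ belongs to $L(S)$ for some triple $S$. Apply Lemma 2 with $S'=S\cup\{W_\ell\}$. Summing $\Lambda$ over the $r_j$ with $j\ne\ell$ and over $S'\setminus\{W_\ell\}$ gives $P(w_\ell)\lambda_\ell(w_\ell)$. Thus marginals of cost at most $4$ determine every $\lambda_\ell$, and $\kappa\le4$.

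Now let two models $P^0$ and $P^1$ agree on all marginals of cost at most $3$. Fix $r,n,x$. The matrices

$$C_i(w)[h,h']=P(H_i=h)\,P(W_i=w\mid H_i=h,\ H_{i+1}=h')$$

are the same in both models. Put

$$A_i=\sum_w\lambda^0_i(w)\,C_i(w),\qquad B_i=\sum_w\lambda^1_i(w)\,C_i(w).$$

The innermost sum of (3) equals $\operatorname{tr}A_{0,p}$ in the first model and $\operatorname{tr}B_{0,p}$ in the second.

Apply Lemma 2 with $S'=S$. For the triple of an arc $(i,j)$, the value of $\Lambda$ in the first model is

$$P(K)\,P(h_j)\,A_{i,j}[h_i,h_j].$$

In the second model it is the same expression with $B_{i,j}$. This gives (1).

For the triple of a site $i$, the value in the first model is

$$P(h_{i+3})\,\big(A_i\,C_{i+1}(w_{i+1})\,A_{i+2}\big)[h_i,h_{i+3}].$$

Hence $A_iC_{i+1}(w)A_{i+2}=B_iC_{i+1}(w)B_{i+2}$ for every $w$. Both $A_{i+1}$ and $B_{i+1}$ are linear combinations of the $C_{i+1}(w)$, so (2) follows.

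The two sequences are therefore matched. If $\mathcal E$ has no operator solution, their traces agree by Theorem 2. This holds for all $r,n,x$, so the effects agree by (3). Q.E.D.

For the converse we need a single pair of models that defeats all affordable sets at once. We will make the locks carry noisy parities, in the manner of the counterexamples of [Shpitser and Pearl 06].

**Lemma 4** *If $\mathcal E$ has an operator solution, then there are two models, with the same state spaces and with binary $X$ and $Y$, that agree on every marginal of cost at most $3$ and have different effects.*

**Proof:** By Theorem 2 there are matched sequences of $d\times d$ matrices with different traces. Write $F^0=A$ and $F^1=B$. A *bit* takes the values $\pm1$. A *noisy copy* of a bit $s$ takes the value $a$ with probability $\frac12(1+\frac12as)$.

The value of a node will be a tuple of coordinates. One group of coordinates describes the ring, and each lock has a group of its own. The groups are generated independently.

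*The ring.* The node $H_i$ holds a uniform pair $(h_i,\sigma_i)\in\{1,\dots,d\}\times\{\pm1\}$. The node $W_i$ holds two bits $w_i^0,w_i^1$, with conditional probability

$$\tfrac14\Big(1+\delta\,\sigma_i\sigma_{i+1}\big(w^0_iA_i+w^1_iB_i\big)[h_i,h_{i+1}]\Big).\tag{4}$$

*The locks.* For the lock $(\ell,S)$, place independent uniform bits $b_1,\dots,b_q$ in $z_1,\dots,z_q$, and independent uniform bits $u,u',u''$ in $U_\ell,U'_\ell,U''_\ell$. Then let

- $G_\ell$ hold a noisy copy $t_0$ of $uu'b_1\cdots b_q$;
- $T_k$ hold a noisy copy $t_k$ of $t_{k-1}b_k$;
- $N_\ell$ hold a noisy copy $n$ of $u'u''$.

With $\varepsilon=2^{-q-3}$, define for this lock

$$\varphi=\tfrac12\big(1+\tfrac12t_qu''\big),\qquad \chi=\varepsilon-un.$$

*The remaining nodes.* The treatment takes values in $\{0,1\}$. It equals $1$ with conditional probability $\prod\varphi$, where the product runs over all locks. Let $\chi_\ell$ be the product of $\chi$ over the locks with index $\ell$. In the model $P^\theta$, $\theta\in\{0,1\}$, the node $R_\ell$ is a bit with conditional probability

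$$\tfrac12\big(1+\delta\,r_\ell\,x\,w_\ell^\theta\,\chi_\ell\big).\tag{5}$$

The outcome $Y$ is a noisy copy of $\prod_\ell r_\ell$. Each table depends only on the parents of its node, and all tables are positive if $\delta>0$ is small enough. The two models differ only in (5).

*The marginals agree.* Every set of cost at most $3$ lies in $O\cup S$ for some triple $S$, so consider the marginal on $O\cup S$. The two joint distributions coincide where $x=0$.

For $x=1$, expand the product of the tables (5). There is one term for each set $L$ of indices at which the second summand is chosen. After summing over the unrecorded coordinates, this term is a product of a function of $(r,y)$, one factor for each lock, and the *ring factor*

$$\sum P(\text{ring coordinates})\prod_{\ell\in L}w_\ell^\theta .$$

The last sum runs over the ring coordinates outside $S$. Only the ring factor can depend on $\theta$, and it does not when $L=\emptyset$. For nonempty $L$ there are three cases.

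*Case 1: $L$ contains an index $\ell\notin L(S)$.* Then the lock $(\ell,S)$ exists, and none of its bits $b_k,u,u',u''$ is recorded. Its factor is a constant times the average, over these bits, of

$$\chi\cdot\big(1+\tfrac12t_0uu'b_1\cdots b_q\big)\big(1+\tfrac12nu'u''\big)\big(1+\tfrac12t_qu''\big)\prod_{k=1}^q\big(1+\tfrac12t_kt_{k-1}b_k\big).$$

Each of $b_1,\dots,b_q,u',u''$ occurs in exactly two of the $q+3$ brackets, and these shared bits connect all the brackets. A monomial survives averaging over them only if it takes the second summand from every bracket or from none. The product of all the second summands is $\varepsilon un$. We are left with the average over $u$ of

$$(\varepsilon-un)(1+\varepsilon un)=(\varepsilon^2-1)\,un,$$

which is zero. So the term vanishes in both models.

In the other two cases $L\subseteq L(S)$, and so no $W_\ell$ with $\ell\in L$ is recorded. By (4), summing over an unrecorded $W_k$ contributes $1$ if $k\notin L$. If $k\in L$, it contributes

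$$\delta\,\sigma_k\sigma_{k+1}F^\theta_k[h_k,h_{k+1}].$$

*Case 2: $L\subseteq L(S)$, and $S$ is the triple of an arc $(i,j)$.* If $L\neq L(S)$, there is a $k$ with $i<k<j$ such that exactly one of $k-1$ and $k$ lies in $L$. The sum over $\sigma_k$ is then zero. If $L=L(S)$, the ring factor is a fixed constant times

$$\sigma_i\sigma_jF^\theta_{i,j}[h_i,h_j].$$

By (1), this does not depend on $\theta$.

*Case 3: $L\subseteq L(S)$, and $S$ is the triple of a site $i$.* The table of the recorded node $W_{i+1}$ is a constant plus a multiple of $\sigma_{i+1}\sigma_{i+2}$. If $L$ is $\{i\}$ or $\{i+2\}$, every summand has odd total degree in these two unrecorded signs, so the ring factor is zero. If $L=\{i,i+2\}$, the ring factor is a fixed constant times

$$\sigma_i\sigma_{i+3}\Big(F_i^\theta\big(w^0_{i+1}A_{i+1}+w^1_{i+1}B_{i+1}\big)F^\theta_{i+2}\Big)[h_i,h_{i+3}].$$

By (2), this does not depend on $\theta$. The marginals therefore agree.

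*The effects differ.* Set $X=1$ by intervention. The factors $\varphi$ disappear, and the groups of coordinates are independent. Within a lock, $u$ is uniform and independent of $n$, so $\chi$ has mean $\varepsilon$. If there are $e$ locks in all, the mean of $Y$ is

$$\tfrac12\,\delta^p\varepsilon^e\;\mathbb E\Big[\prod_\ell w_\ell^\theta\Big]=\tfrac12\,\delta^p\varepsilon^e\,(\delta/d)^p\operatorname{tr}F^\theta_{0,p}.$$

The two traces differ, so the two effects differ. Q.E.D.

**Theorem 3** *The dag of Algorithm 1 has $\kappa\le3$ if $\mathcal E$ has no operator solution, and $\kappa=4$ if it has one. Hence it is undecidable whether $\kappa\le3$, even for one treatment, one outcome and costs in $\{0,1,4\}$. In particular, no algorithm solves Problem 2.*

**Proof:** Lemmas 3 and 4 give the first statement, since $\kappa$ is an integer. Theorem 1 gives the rest. Q.E.D.

**Remark:** The designs in Lemma 3 never record a node of cost $4$. The theorem therefore also holds when these nodes are declared unmeasurable and all other costs are $0$ or $1$.

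## 4 Finding a Minimum-cardinality Design

**Problem 3 (minimum-cardinality design)** *Given two nodes $X$ and $Y$ in a dag whose nodes are all measurable, find the least $k$ such that the marginals on at most $k$ nodes identify the effect of $X$ on $Y$.*

This is Problem 2 with every cost equal to one, including the costs of $X$ and $Y$. Denote its answer by $k^*$. We simulate unequal costs by splitting nodes.

**Algorithm 2 (removing the costs)** *Given the dag $D$ of Algorithm 1 and an integer $\nu\ge1$, construct $D_\nu$ as follows.*

1. *Replace each node $v$ by a* bundle *of $\max(1,\nu\,c(v))$ nodes.*
2. *Order each bundle, and draw an arrow from each of its nodes to every later one.*
3. *For each arrow $u\to v$ of $D$, draw all arrows from the bundle of $u$ to the bundle of $v$.*

**Analysis:** The graph $D_\nu$ is acyclic and has at most $4\nu$ times as many nodes as $D$. The treatment and the outcome remain single nodes.

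**Lemma 5** *In $D_\nu$ we have $k^*\le3\nu+|O|$ if $\mathcal E$ has no operator solution, and $k^*\ge4\nu$ if it has one.*

**Proof:** If each bundle is read as a single variable, a model on $D_\nu$ becomes a model on $D$ with the same effect. A set of cost at most $3$ in $D$ corresponds to at most $3\nu+|O|$ nodes of $D_\nu$. The first claim now follows from Lemma 3.

For the second claim, take the two models of Lemma 4 and apply additive secret sharing. Identify the state space of each node $v$ with a cyclic group, and let the sum of its bundle represent $v$. Draw all but the last node of the bundle independently and uniformly. Draw the last node so that the sum follows the table of $v$, given the sums of the parent bundles. This defines two positive models on $D_\nu$, whose effects still differ.

Given all the sums, the bundles are independent, and every proper subset of a bundle is uniformly distributed. The marginal on a set of nodes of $D_\nu$ is therefore determined by the original marginal on those nodes of $D$ whose bundles it contains entirely. If the set has fewer than $4\nu$ nodes, these original nodes have total cost at most $3$. So the two models agree on it. Q.E.D.

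**Theorem 4** *Let $1\leq\rho<4/3$. No algorithm, whatever its running time, returns for every instance of Problem 3 a number $k$ with $k^*\le k\le\rho k^*$.*

**Proof:** By increasing $\rho$ slightly we may assume that it is rational. Given $\mathcal E$, run Algorithm 1 and choose $\nu$ such that

$$\rho\,(3\nu+|O|)<4\nu .$$

Apply the supposed algorithm to $D_\nu$. By Lemma 5, its output is less than $4\nu$ exactly when $\mathcal E$ has no operator solution. This contradicts Theorem 1. Q.E.D.

The same gap limits every system of identification rules, even if the search for a derivation is allowed to run forever. Call a *sound calculus* any procedure that enumerates true statements of the form "this design identifies this effect in this dag." The do-calculus is an example, as is any sound extension of it with mechanically checkable derivations.

**Corollary 1** *For every sound calculus and every $1\le\rho<4/3$, there is an instance of Problem 3 in which every design certified by the calculus contains a set of more than $\rho k^*$ nodes.*

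**Proof:** Suppose not. Given $\mathcal E$, construct $D_\nu$ as in Theorem 4 and run two searches in parallel.

The first search waits for the calculus to certify a design for $D_\nu$ whose sets all have fewer than $4\nu$ nodes. By our supposition, soundness and Lemma 5, it halts exactly when $\mathcal E$ has no operator solution.

The second search looks for an operator solution of size $d=1,2,\dots$. For each fixed $d$ this is a question about real polynomial equations, and is decidable [Tarski 51].

Exactly one of the two searches halts. This decides Problem 1, a contradiction. Q.E.D.

## 5 Discussion

The cheapest back-door adjustment can be found in polynomial time, but the cheapest nonparametric identifying design cannot be found by any algorithm. With some free variables, the question is undecidable at a budget of three. With equal costs, every constant approximation factor below $4/3$ is impossible, both for algorithms and for sound calculi. Procedures that find optimal designs must therefore restrict the dag, the model class or the admissible designs and formulas, as the flow algorithm of [Tian et al 98] does.

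These are worst-case results on specially constructed dags, and they concern identification rather than sample size. They also depend on leaving the state spaces unrestricted. If all state spaces are fixed, identifiability is a first-order statement about real numbers and is decidable [Tarski 51]. It follows that no computable function of the dag bounds the number of states needed to show that a budget is insufficient. We do not claim that $4/3$ is the best constant, and we have not determined whether the sufficiency of a budget of two is decidable.
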